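# Relabeled Self-Imitation for Provably Efficient Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether an agent can solve an unknown stochastic Markov decision process (MDP) by self-imitation, that is, by repeatedly cloning a filtered batch of its own episodes. Existing guarantees assume exact updates, nearly deterministic dynamics, or data that already cover a good policy. Cloning successes alone can require exponentially many episodes. We propose Self-Imitation with Relabeling (SIRE), which also clones a few failed episodes up to a state that is relabeled as a success. It uses no value estimates, transition model or importance weights, and it discards its data after every update. In every MDP with $H$ steps, $S$ states per step and $A$ actions, we prove that its regret in success probability over $T$ episodes is $\tilde O(H\sqrt{SAT})$, with no coverage assumption. For per-step rewards this gives $\tilde O(\sqrt{H^4SAT})$, the rate of Q-learning with Bernstein bonuses. We also prove a matching lower bound for all learners that see their successes and the relabeled prefixes of at most $T/H$ failures. This class contains SIRE once $T$ exceeds $\tilde O(SAH^4)$.

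## 1 Introduction

Self-imitation is used to train reasoning models (Zelikman et al., 2022), aligned language models (Dong et al., 2023) and goal-reaching controllers (Ghosh et al., 2021). The agent plays its current policy, keeps the episodes that went well, and fits the next policy to them by supervised learning. The loop is attractive because it avoids learning a critic or a model.

Its reliability in stochastic environments is less clear. An episode may succeed by luck, and conditioning on good outcomes need not recover good actions (Brandfonbrener et al., 2022; Paster et al., 2022). If the initial policy almost never succeeds, there is nothing to imitate. This leaves a basic question: *can self-imitation learn a near-optimal policy in an arbitrary stochastic MDP from polynomially many episodes, without resets or a coverage assumption?*

The strongest convergence results concern the exact update $\pi'(a|s)=\pi(a|s)Q^\pi(s,a)/V^\pi(s)$. Štrupl et al. (2022) proved that its iterates converge to an optimal policy. Russo (2026) characterized one step as a trust-region update and named exploration during data collection as a direction for further work. Brun and Sun (2026) bounded the number of iterations. Two obstacles separate these results from a sample complexity bound. First, the exact update improves the policy at every state, whereas a batch only contains states that the policy already reaches. Second, refitting from a few examples can erase what earlier rounds learned.

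In this work we answer the question affirmatively, using one mechanism for both obstacles. Add-one smoothing places $A$ fictitious successes at a state. If about $A$ failed episodes that reach the state are relabeled as successes up to that point, the resulting incentive to return offsets the estimation error there. Our contributions are the following.

- We propose SIRE, an on-policy algorithm whose only learning step is add-one-smoothed behavior cloning on filtered data.
- We prove regret $\tilde O(H\sqrt{SAT})$ in every finite episodic MDP with a binary outcome, and a sharper bound when success is rare. To our knowledge, this is the first polynomial guarantee for self-imitation in general stochastic MDPs without a coverage assumption. With no reward signal, the same algorithm produces a policy cover.
- We prove a lower bound that depends on how many failed episodes a learner reads. Our regret is a factor $\sqrt H$ above the unrestricted minimax rate, and this factor is necessary for learners that read as few failures as SIRE does.

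## 2 Related Work

Reinforcement learning (RL) by weighted imitation goes back to Dayan and Hinton (1997) and Peters and Schaal (2007). The term self-imitation is from Oh et al. (2018), whose method uses a critic. For return-conditioned methods such as the Decision Transformer (Chen et al., 2021), Brandfonbrener et al. (2022) give finite-sample bounds under near-determinism and return coverage. Russo (2026) bounds the error of one fitted update through a distribution-shift coefficient. Brun and Sun (2026) show that $O(\epsilon^{-p})$ exact updates suffice in discounted MDPs, with $p$ depending on the instance. None of these results provides exploration.

Provably efficient exploration usually relies on optimistic value estimates. With per-step rewards in $[0,1]$, Q-learning with Bernstein bonuses has leading regret $\tilde O(\sqrt{H^4SAT})$ over $T$ episodes (Jin et al., 2018). The minimax rate is $\tilde\Theta(\sqrt{H^3SAT})$ (Azar et al., 2017; Zhang et al., 2020; Domingues et al., 2021). Optimistic actor-critic methods that use only on-policy data have been analyzed in linear MDPs, with sample complexity of order $\epsilon^{-3}$ (Liu et al., 2023) or $\epsilon^{-4}$ (Lin et al., 2026). Among methods without a critic, guarantees for REINFORCE involve a distribution mismatch coefficient (Zhang et al., 2021), and layer-by-layer policy search gives polynomial PAC bounds (Misra et al., 2020).

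Several of our ingredients have precedents. Treating a reached state as a goal is hindsight relabeling (Andrychowicz et al., 2017; Ghosh et al., 2021), and returning to rare states underlies Go-Explore (Ecoffet et al., 2021). Assigning maximal value to under-visited states is the idea of R-max (Brafman and Tennenholtz, 2002). Luo et al. (2021) cancel the local error of a policy update with a bonus inversely proportional to the visit probability. Our relabeling creates such a bonus without computing it. The logarithmic potential in our proof follows the analysis of alternating minimization by Csiszár and Tusnády (1984), combined with the variational bound used in control as inference (Levine, 2018).

## 3 Preliminary

**Episodic MDPs.** The state space $\mathcal S$ is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_H$, each of size at most $S$. There are $A\ge2$ actions. An episode starts at $s_1\sim\mu$ and moves to the next layer according to $s_{h+1}\sim p(\cdot|s_h,a_h)$. It ends in $\mathcal S_{H+1}=\{\mathsf{win},\mathsf{lose}\}$. Both $\mu$ and $p$ are unknown and arbitrary. Appendix C reduces per-step rewards to this setting.

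A policy $\pi$ assigns an action distribution to each state. Let $d^\pi(s)$ be the probability that it visits $s$, and let $d^*(s)=\max_\pi d^\pi(s)$. A deterministic policy attains this maximum, and history dependence does not increase it. We write $J(\pi)=d^\pi(\mathsf{win})$ and $J^*=d^*(\mathsf{win})$. A learner that plays $\pi^{(t)}$ in episode $t$ has regret

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(J^*-J(\pi^{(t)})\big).$$

Logarithms are natural, and $\tilde O$ hides polylogarithmic factors.

**Endpoints.** Given a set $O\subseteq\mathcal S$ of *open* states, the *endpoint* of an episode is the last state of $O\cup\{\mathsf{win}\}$ that it visits, if there is one. A successful episode has endpoint $\mathsf{win}$.

**Prefix Learners.** Before each episode, a *prefix learner* chooses a policy and an open set, based on its past observations and internal randomness. It then observes the episode up to and including its endpoint. If there is no endpoint, it observes only that the episode failed. We say that it *reads a failure* when the endpoint lies in $\mathcal S$. Its computation is unrestricted. Plain self-imitation is a prefix learner whose open set is always empty.

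## 4 Self-Imitation with Relabeling

### 4.1 Relabeling Framework

Fix a policy $\pi$ and a schedule of open sets $O_1,\dots,O_n$. Play $n$ episodes and keep the steps of episode $i$ that precede its endpoint with respect to $O_i$. Episodes without an endpoint are dropped. Let $N(s,a)$ count the kept steps at $(s,a)$, and fit

$$\hat\pi(a|s)=\frac{N(s,a)+1}{\sum_{a'}N(s,a')+A}.\tag{1}$$

The following quantities appear only in the analysis. Counting the starting state as visited, define

$$W(s)=\frac1n\sum_{i=1}^n\mathbb P^\pi\big(\text{visit }O_i\cup\{\mathsf{win}\}\mid\text{start at }s\big),$$

$$Q(s,a)=\sum_{s'}p(s'|s,a)W(s'),\qquad V(s)=\sum_a\pi(a|s)Q(s,a).$$

In particular, $W(\mathsf{win})=1$ and $W(\mathsf{lose})=0$. Write $\mu W=\sum_s\mu(s)W(s)$. For $s\in\mathcal S$, let $M(s)$ be the expected number of episodes with endpoint $s$. Then

$$\mathbb E N(s,a)=nd^\pi(s)\pi(a|s)Q(s,a),\tag{2}$$

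$$M(s)=nd^\pi(s)\big(W(s)-V(s)\big),\tag{3}$$

$$\mu W=J(\pi)+\frac1n\sum_{s\in\mathcal S}M(s).\tag{4}$$

Identity (2) holds because a step is kept exactly when a later state is open or is $\mathsf{win}$. For (3), take a uniformly chosen episode of the batch and condition on a visit to $s$. Its endpoint is $s$ or a later state with probability $W(s)$, and a later state with probability $V(s)$. Both sides of (4) equal the probability that such an episode, without conditioning, has an endpoint.

Lemma A.2 shows that, when $d^\pi(s)>0$, the estimator (1) satisfies

$$Q(s,a)\,\mathbb E\Big[\frac{\pi(a|s)}{\hat\pi(a|s)}\Big]\le V(s)+\frac{A}{nd^\pi(s)}.$$

The last term is the cost of finite data, and it is large at rarely visited states. By (3), however, the whole right side is at most $W(s)$ as soon as $M(s)\ge A$. Since $Q(s,a)$ is the mean of $W$ at the next state, these bounds can then be chained along the trajectories of any policy. What remains is the last term of (4), which is small if every $M(s)$ is of order $A$.

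### 4.2 Choosing the Open States

We therefore give each state a quota of $\ell$ failed episodes and keep it open until the quota is filled. A first pass finds the schedule. A second pass reuses it on fresh episodes, so the data being cloned do not influence the schedule.

**Algorithm 1 (SIRE).** The inputs are a batch size $n$, a quota $\ell$ and a number of rounds $K$. Let $\pi_1$ be uniform. For $k=1,\dots,K$:

1. **Schedule.** Set $c(s)=0$ for all $s\in\mathcal S$. For $i=1,\dots,n$, let $O_i=\{s:c(s)<\ell\}$ and play one episode with $\pi_k$. If its endpoint is some $s\in\mathcal S$, increase $c(s)$ by one.
2. **Relabel.** Play $n$ new episodes with $\pi_k$ and the same schedule $O_1,\dots,O_n$. Form the counts $N(s,a)$ of Section 4.1.
3. **Imitate.** If $c(s)=\ell$, define $\pi_{k+1}(\cdot|s)$ by (1). Otherwise set $\pi_{k+1}(\cdot|s)=\pi_k(\cdot|s)$.

The schedule is described by one closing time per state, so the algorithm stores $O(SAH)$ numbers. Only the policy is carried from one round to the next.

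### 4.3 Sample Complexity of SIRE

We first record what happens without relabeling. The following is the standard combination-lock example.

**Proposition 4.1.** *For every prefix learner whose open set is always empty, there is an MDP with $S=2$ on which $\mathbb E\,\mathrm{Reg}(T)\ge\frac12\min\{T,\lfloor A^H/2\rfloor\}$.*

Relabeling removes this exponential cost. Fix $\delta\in(0,1)$, take an integer $L\ge\log(4SHK/\delta)$, and set

$$\ell=2A+2L,\qquad \beta=\frac{3SH\ell}{n},\qquad \iota=\log\frac{2A}{\delta}.\tag{5}$$

**Theorem 4.2.** *In every MDP and for all $n,K\ge1$, with probability at least $1-\delta$,*

$$\Big(\prod_{k=1}^K\big(J(\pi_k)+\beta\big)\Big)^{1/K}\ge J^*e^{-H\iota/K}.\tag{6}$$

*Given $T$ and any $\bar J\in(0,1]$ with $\bar J\ge J^*$, choose*

$$L=\lceil\log(4SHT/\delta)\rceil,\qquad n=\big\lceil\sqrt{S\ell T/(\bar J\iota)}\big\rceil,\qquad K=\lceil T/(2n)\rceil.$$

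*Then, with probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\le 5H\sqrt{\bar JS\ell\iota T}+7SH\ell.\tag{7}$$

*The expected number of failures read is at most $H\sqrt{\bar JS\ell\iota T}+2SH\ell$.*

**Remark 4.3.** The choice $\bar J=1$ needs no knowledge of $J^*$. Together with $\mathrm{Reg}(T)\le T$, it gives regret $\tilde O(H\sqrt{SAT})$ for every $T$. Inequality (6) also controls relative error. If $J^*>0$, $n\ge6SH\ell/(\epsilon J^*)$ and $K\ge2H\iota/\epsilon$, the average of the $J(\pi_k)$ is at least $(1-\epsilon)J^*$. Thus $\tilde O(SAH^2/(J^*\epsilon^2))$ episodes suffice, however rarely the initial policy succeeds.

### 4.4 A Matching Lower Bound

**Theorem 4.4.** *Let $S,A\ge2$ and $H,T\ge1$. Suppose that a prefix learner reads at most $B$ failures in expectation over $T$ episodes, on every MDP of this size. Then on some such MDP,*

$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{T}{1000}\min\Big\{1,\sqrt{\frac{SAH}{B+T/H}}\Big\}.$$

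**Remark 4.5.** For $B=T$ and large $T$, this recovers the usual order $\sqrt{HSAT}$ for a binary outcome. For $B\le T/H$ and $T\ge SAH^2$, it is $\Omega(H\sqrt{SAT})$. With $\bar J=1$ and $\delta=1/T$, SIRE reads at most $T/H$ failures in expectation once $T$ exceeds $\tilde O(SAH^4)$. In that range, the minimax regret of prefix learners with budget $T/H$ is therefore $\tilde\Theta(H\sqrt{SAT})$, and SIRE attains it.

## 5 Conclusion and Future Work

We showed that filtering, relabeling and behavior cloning suffice for efficient exploration and control in finite stochastic MDPs. A vanishing fraction of relabeled failures turns an exponential sample complexity into square-root regret. The resulting rate is optimal, up to logarithms, among prefix learners that read few failures.

Our analysis is tabular, and SIRE does not reach the minimax rate of learners that use every transition. It remains open how to define quotas under function approximation, and whether the two passes can be merged.

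## A Proof of Theorem 4.2

Let $\mathcal G_k$ be the history through the first pass of round $k$. It determines $\pi_k$, the schedule, the final counters $c_k$, and the quantities $W_k,Q_k,V_k,M_k$ of Section 4.1. Given $\mathcal G_k$, the episodes of the second pass are independent. Since $O_1=\mathcal S$, we have $W_k(s)\ge1/n$ for all $s\in\mathcal S$. Every $\pi_k$ gives positive probability to every action.

**Lemma A.1 (Quotas).** *Let $\mathcal E_k\in\mathcal G_k$ be the event that*

$$\sum_{s\in\mathcal S}M_k(s)\le3SH\ell\qquad\text{and}\qquad M_k(s)\ge\max\{A,\ell/4\}\ \text{ whenever }c_k(s)=\ell.$$

*Then $\mathcal E=\bigcap_{k\le K}\mathcal E_k$ has probability at least $1-\delta/2$. Moreover, $\mathbb E M_k(s)=\mathbb E c_k(s)$ for all $k$ and $s$.*

*Proof.* Let $I_i(s)$ indicate that episode $i$ of the first pass has endpoint $s$, and let $m_i(s)$ be its conditional mean given the past. The set $O_i$ is determined before that episode, and both passes use the same policy and schedule. Hence

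$$c_k(s)=\sum_iI_i(s),\qquad M_k(s)=\sum_im_i(s).$$

This proves the last claim.

An indicator $I$ with mean $m$ satisfies $\mathbb Ee^{uI}\le\exp(m(e^u-1))$ for every real $u$. Iterating this bound with $u=1$ and applying Markov's inequality gives

$$c_k(s)\le(e-1)M_k(s)+L$$

except with probability $e^{-L}$. The sums $\sum_sI_i(s)$ are also indicators, so $u=-1$ gives

$$(1-e^{-1})\sum_sM_k(s)\le\sum_sc_k(s)+L$$

except with probability $e^{-L}$. Over all states and rounds, the total failure probability is at most $K(SH+1)e^{-L}\le\delta/2$.

If $c_k(s)=\ell$, the first inequality yields $M_k(s)\ge A+L/2\ge\max\{A,\ell/4\}$. Since $\sum_sc_k(s)\le SH\ell$ and $L\le\ell/2$, the second yields $\sum_sM_k(s)\le3SH\ell$. ∎

The next lemma extends the classical inverse-moment calculation for Laplace's estimator to observations that are not identically distributed.

**Lemma A.2 (Add-one smoothing).** *Let $(X_i,Y_i)$, $i\le n$, be independent pairs with values in $\{(0,0),(1,0),(0,1)\}$. Put $X=\sum_iX_i$ and $Y=\sum_iY_i$. Then*

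$$\mathbb EX\cdot\mathbb E\Big[\frac{X+Y+A}{X+1}\Big]\le\mathbb EX+\mathbb EY+A.$$

*Proof.* Write $x_i=\mathbb EX_i$, $y_i=\mathbb EY_i$, $\lambda=\mathbb EX$ and $g_i=\mathbb E[1/(X-X_i+1)]$. By independence,

$$\sum_ix_ig_i=\sum_i\mathbb E\Big[\frac{X_i}{\max\{X,1\}}\Big]=\mathbb P(X\ge1)\le1.$$

Since $g_i\ge\mathbb E[1/(X+1)]$, it follows that $\lambda\,\mathbb E[1/(X+1)]\le1$. The same fact applied to $X-X_i$ gives $(\lambda-x_i)g_i\le1$.

Because $Y_i=1$ forces $X_i=0$, we have $\mathbb E[Y_i/(X+1)]=y_ig_i$. Therefore

$$\lambda\,\mathbb E\Big[\frac Y{X+1}\Big]\le\sum_iy_i(1+x_ig_i)\le\mathbb EY+1.$$

The claim follows from $\frac{X+Y+A}{X+1}=1+\frac Y{X+1}+\frac{A-1}{X+1}$. ∎

**Lemma A.3 (Relabeling offsets the estimation error).** *For $s\in\mathcal S$ and any action $a$, define*

$$\xi_k(s,a)=\frac{\pi_k(a|s)\,Q_k(s,a)}{\pi_{k+1}(a|s)\,W_k(s)}.$$

*On $\mathcal E_k$, we have $\mathbb E[\xi_k(s,a)\mid\mathcal G_k]\le1$.*

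*Proof.* If $c_k(s)<\ell$, then $s$ belongs to every $O_i$, so $W_k(s)=1$. The policy at $s$ is unchanged, and $\xi_k(s,a)=Q_k(s,a)\le1$.

Suppose that $c_k(s)=\ell$, and write $d=d^{\pi_k}(s)$. An episode visits $s$ at most once, so Lemma A.2 applies to $X=N(s,a)$ and $Y=\sum_{a'\ne a}N(s,a')$. By (2), the definition of $\mathcal E_k$, and (3),

$$
\begin{aligned}
nd\,\pi_k(a|s)Q_k(s,a)\,\mathbb E\Big[\frac1{\pi_{k+1}(a|s)}\,\Big|\,\mathcal G_k\Big]
&\le ndV_k(s)+A\\
&\le ndV_k(s)+M_k(s)=ndW_k(s).
\end{aligned}
$$

The right side is at least $A>0$. Dividing by it proves the claim. ∎

We state the remaining steps for a general target, which Appendix C will also use. Fix $z\in\mathcal S\cup\{\mathsf{win}\}$ with $d^*(z)>0$, and let $j\in\{0,\dots,H\}$ be such that $z\in\mathcal S_{j+1}$. Let $\pi^*$ be a deterministic policy attaining $d^*(z)$. For $s$ in the first $j$ layers, put

$$\rho(s)=\mathbb P^{\pi^*}(\text{visit }s\mid s_{j+1}=z).$$

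Then $\sum_s\rho(s)=j$. Sums weighted by $\rho$ range over its support.

**Lemma A.4 (Change of measure).** *For every $k$,*

$$\log\frac{d^*(z)W_k(z)}{\mu W_k}\le\sum_s\rho(s)\log\frac{Q_k(s,\pi^*(s))}{W_k(s)}.$$

*Proof.* Along an episode of $\pi^*$, with the convention $0/0=0$, let

$$\Gamma=\frac{W_k(s_1)}{\mu W_k}\prod_{h=1}^j\frac{W_k(s_{h+1})}{Q_k(s_h,a_h)}.$$

Each factor is nonnegative and has conditional mean at most one given the past. Hence $\mathbb E\Gamma\le1$ and $\mathbb E[\Gamma\mid s_{j+1}=z]\le1/d^*(z)$. On the event $s_{j+1}=z$, all factors are almost surely positive and

$$\Gamma=\frac{W_k(z)}{\mu W_k}\prod_{h=1}^j\frac{W_k(s_h)}{Q_k(s_h,a_h)}.$$

Jensen's inequality gives $\mathbb E[\log\Gamma\mid s_{j+1}=z]\le-\log d^*(z)$, which rearranges to the claim. ∎

**Theorem A.5.** *For every $\delta'\in(0,1)$,*

$$\mathbb P\Big(\mathcal E\ \text{ and }\ \sum_{k=1}^K\log\frac{d^*(z)W_k(z)}{J(\pi_k)+\beta}>H\log\frac A{\delta'}\Big)\le\delta'.$$

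*Proof.* Define

$$\Phi_k=\sum_s\rho(s)\log\frac1{\pi_k(\pi^*(s)|s)},\qquad Z_k=\sum_s\rho(s)\log\xi_k(s,\pi^*(s)).$$

The right side of Lemma A.4 equals $\Phi_k-\Phi_{k+1}+Z_k$. On $\mathcal E_k$, identity (4) gives $\mu W_k\le J(\pi_k)+\beta$. Since $\Phi_1=j\log A$ and $\Phi_{K+1}\ge0$, on $\mathcal E$ we obtain

$$\sum_{k=1}^K\log\frac{d^*(z)W_k(z)}{J(\pi_k)+\beta}\le H\log A+\sum_{k=1}^KZ_k.$$

The weighted AM–GM inequality gives

$$e^{Z_k/H}\le1-\frac jH+\sum_s\frac{\rho(s)}H\,\xi_k(s,\pi^*(s)).$$

By Lemma A.3, $\mathbb E[\mathbf 1_{\mathcal E_k}e^{Z_k/H}\mid\mathcal G_k]\le1$. The corresponding factors from earlier rounds are $\mathcal G_k$-measurable, so

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\Big(\frac1H\sum_kZ_k\Big)\Big]\le1.$$

By Markov's inequality, the probability that $\mathcal E$ holds and $\sum_kZ_k>H\log(1/\delta')$ is at most $\delta'$. ∎

*Proof of Theorem 4.2.* If $J^*=0$, inequality (6) is trivial. Otherwise apply Theorem A.5 with $z=\mathsf{win}$ and $\delta'=\delta/2$. Since $W_k(\mathsf{win})=1$, this and Lemma A.1 give (6).

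By AM–GM and $e^{-x}\ge1-x$, inequality (6) implies

$$\sum_{k=1}^K\big(J^*-J(\pi_k)\big)\le K\beta+J^*H\iota.$$

For the stated parameters we have $K\le T$, so the choice of $L$ is admissible. Each round uses $2n$ episodes, and stopping inside the last round can only reduce regret. Hence

$$\mathrm{Reg}(T)\le6SH\ell K+2nJ^*H\iota\le\frac{3SH\ell T}n+6SH\ell+2n\bar JH\iota.$$

Substituting $n$ bounds this by $5H\sqrt{\bar JS\ell\iota T}+6SH\ell+2H\iota$. Since $2\iota\le2A+2L=\ell$, we obtain (7).

Each first pass reads at most $SH\ell$ failures. By the last claim of Lemma A.1, the same bound holds in expectation for each second pass. The expected total is at most $2SH\ell K\le SH\ell T/n+2SH\ell$, which gives the stated bound. ∎

## B Proofs of the Lower Bounds

*Proof of Proposition 4.1.* Each layer has one live and one dead state, and episodes start live. Draw one correct action per layer, uniformly and independently. Any other action leads to the dead states and to failure, while $H$ correct actions lead to $\mathsf{win}$. Thus $J^*=1$.

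Fix the learner's internal randomness. The policy it would play after $t-1$ failures does not depend on the correct actions, so its average success probability is $A^{-H}$. The probability of any success in the first $t$ episodes is therefore at most $tA^{-H}$. Each episode $t\le A^H/2$ contributes average regret at least $1/2$. ∎

For Theorem 4.4 we use the averaging argument of Auer et al. (2002), together with a bound on the information carried by a prefix.

**Construction.** Each layer has $m=S-1$ live states and one dead state. An episode starts dead with probability $1/2$, and otherwise at a uniformly random live state. Dead episodes stay dead and fail.

Each live state $s$ has a parameter $\theta_s\in\{0,1,\dots,A\}$. Fix $\epsilon\in(0,1/2]$. Action $a\in\{1,\dots,A\}$ at $s$ kills the episode with probability

$$\frac{1-\epsilon\mathbf 1\{a=\theta_s\}}{2H}.$$

Otherwise the episode moves to a uniformly random live state of the next layer. An episode that survives all $H$ steps wins if an independent fair coin shows heads. In the analysis, a *complete episode* includes this coin and the time of death.

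Call an open set *heavy* if it contains a dead state or at least $m/2$ live states in total. Otherwise call it *light*.

**Lemma B.1.** *For every $\theta$ and every policy, an episode with a heavy open set is a failure that the learner reads with probability at least $1/21$.*

*Proof.* If a dead state is open, every episode that starts dead is read. Otherwise the fraction of the $m^H$ sequences of live states that meet $O$ is

$$1-\prod_h\Big(1-\frac{|O\cap\mathcal S_h|}m\Big)\ge1-e^{-1/2}.$$

Since $(1-\frac1{2H})^H\ge\frac12$, each such sequence occurs together with tails with probability at least $m^{-H}/8$. Finally, $(1-e^{-1/2})/8>1/21$. ∎

Fix a live state $s$ and all parameters other than $\theta_s$.

**Lemma B.2.** *Fix a policy and an open set $O$. Let $P_a$ be the law of the observation from one episode when $\theta_s=a$. Then*

$$\sum_{a=1}^A\mathrm{KL}(P_0\|P_a)\le\begin{cases}\epsilon^2/(2mH)&\text{for every }O,\\ 9\epsilon^2/(2mH^2)&\text{for light }O.\end{cases}$$

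*Proof.* All probabilities in this proof are under $\theta_s=0$. Let $\omega$ be the observation. Let $U$ be the event of visiting $s$, and let $D$ be the event of being killed at $s$. Note that $\mathbb P(U)\le1/(2m)$.

Let $\Lambda_a$ be the likelihood ratio of complete episodes under $\theta_s=a$ and $\theta_s=0$. Then

$$\Lambda_a-1=\begin{cases}0&\text{if }(s,a)\text{ is not played},\\ -\epsilon&\text{if it is played and kills the episode},\\ \epsilon/(2H-1)&\text{if it is played and the episode survives that step}.\end{cases}$$

The likelihood ratio of observations is $1+x_a$, where $x_a=\mathbb E[\Lambda_a-1\mid\omega]$. We have $x_a\ge-1/2$ and $\mathbb Ex_a=0$. The inequality $-\log(1+x)\le-x+x^2$, valid for $x\ge-1/2$, gives $\mathrm{KL}(P_0\|P_a)\le\mathbb Ex_a^2$.

For any $O$, Jensen's inequality yields

$$\sum_a\mathbb Ex_a^2\le\sum_a\mathbb E(\Lambda_a-1)^2=\mathbb P(U)\frac{\epsilon^2}{2H-1}\le\frac{\epsilon^2}{2mH}.$$

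Now let $O$ be light, and condition on any history that has just reached $s$. Let $G$ be the event that no later state is open and the episode fails. A later state is open with probability at most $|O|/m<1/2$, and the coin is independent. Hence $G$ has conditional probability at least $1/4$.

On $G$, the observation is determined by the history. Moreover, $D\subseteq G$ because no dead state is open, and $D$ has conditional probability $1/(2H)$. Summing over histories shows that, for every observation $w$,

$$\mathbb P(D,\ \omega=w)\le\frac2H\,\mathbb P(U,\ \omega=w).$$

It follows that

$$\sum_a|x_a|\le\epsilon\,\mathbb P(D\mid\omega)+\frac\epsilon H\,\mathbb P(U\mid\omega)\le\frac{3\epsilon}H\,\mathbb P(U\mid\omega).$$

Therefore

$$\sum_a\mathbb Ex_a^2\le\frac{9\epsilon^2}{H^2}\,\mathbb E\big[\mathbb P(U\mid\omega)^2\big]\le\frac{9\epsilon^2}{H^2}\,\mathbb P(U)\le\frac{9\epsilon^2}{2mH^2}.\qquad∎$$

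*Proof of Theorem 4.4.* Choose

$$\epsilon=\min\Big\{\frac12,\ \frac1{10}\sqrt{\frac{mAH}{B+T/H}}\Big\}.$$

Fix a live state $s$ and the other parameters. Let $\mathbb P_a$ be the law of the whole interaction when $\theta_s=a$. By Lemma B.1, the expected number of episodes with a heavy open set under $\mathbb P_0$ is at most $21B$. The chain rule for KL divergence and Lemma B.2 give

$$\sum_{a=1}^A\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{\epsilon^2}{2mH}\Big(21B+\frac{9T}H\Big)\le\frac A8.$$

Let $F_{s,a}=\frac1T\sum_t\pi^{(t)}(a|s)$. These variables lie in $[0,1]$ and sum to one over $a$. By Pinsker's inequality and concavity of the square root,

$$\frac1A\sum_{a=1}^A\mathbb E_aF_{s,a}\le\frac1A+\sqrt{\frac1{2A}\sum_{a=1}^A\mathrm{KL}(\mathbb P_0\|\mathbb P_a)}\le\frac34.\tag{8}$$

Now draw all $\theta_s$ independently and uniformly from $\{1,\dots,A\}$. For a policy $\pi$, let $f_h$ be the average of $\pi(\theta_s|s)$ over the live states of layer $h$. Then

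$$J(\pi)=\frac14\prod_{h=1}^H\Big(1-\frac{1-\epsilon f_h}{2H}\Big),$$

and $J^*$ is obtained when every $f_h=1$. Any product of a subset of these factors is at least $1/2$. Replacing the factors one at a time gives

$$J^*-J(\pi)\ge\frac\epsilon{16H}\sum_h(1-f_h)=\frac\epsilon{16}\cdot\frac1{mH}\sum_{s\text{ live}}\big(1-\pi(\theta_s|s)\big).$$

By (8), the expected regret averaged over $\theta$ is at least $\epsilon T/64$, so some $\theta$ has at least this expected regret. The theorem follows from $m\ge S/2$ and $640\sqrt2<1000$. ∎

## C Additional Theoretical Results

### C.1 Per-Step Rewards

**Corollary C.1.** *In an episodic MDP with observed rewards $r_h\in[0,1]$, SIRE applied to the binary outcome constructed below has regret $\tilde O(\sqrt{H^4SAT})$ in expected total reward, with probability at least $1-\delta$.*

*Proof.* Add two states to each layer, forming two chains that lead to $\mathsf{win}$ and $\mathsf{lose}$ respectively. After step $h$, a simulated episode that has not yet stopped stops with probability $1/(H-h+1)$. It then enters the winning chain with probability $r_h$ and the losing chain otherwise. The real episode continues under the same policy, and its remaining data are ignored.

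The simulated process is an MDP with at most $S+2$ states per layer. Its stopping step is uniform on $\{1,\dots,H\}$ and independent of the real episode. Hence $J(\pi)=\frac1H\mathbb E^\pi\sum_hr_h$. The real regret is $H$ times the simulated regret, and Remark 4.3 applies. ∎

### C.2 Exploration Without Rewards

When every episode is declared a failure, SIRE produces a policy cover of the kind used in reward-free RL (Jin et al., 2020).

**Theorem C.2.** *Run SIRE with the parameters (5) for $K\ge H\log(2SAH/\delta)$ rounds, treating every episode as a failure. Let $\bar d=\frac1K\sum_kd^{\pi_k}$. With probability at least $1-\delta$, every $z\in\mathcal S$ satisfies*

$$d^*(z)\le33SH\,\bar d(z)+\frac{9SH\ell}n.$$

*Proof.* This is SIRE on the MDP whose last transitions all lead to $\mathsf{lose}$, so $J(\pi_k)=0$. Apply Theorem A.5 with $\delta'=\delta/(2SH)$ to each $z\in\mathcal S$ with $d^*(z)>0$. With probability at least $1-\delta$, the event $\mathcal E$ holds and every such $z$ satisfies

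$$\frac{d^*(z)}{e\beta}\le\Big(\prod_k\frac1{W_k(z)}\Big)^{1/K}\le\frac1K\sum_k\frac1{W_k(z)}.$$

If $c_k(z)<\ell$, then $W_k(z)=1$. Otherwise (3) and the definition of $\mathcal E_k$ give $nd^{\pi_k}(z)W_k(z)\ge M_k(z)\ge\ell/4$. In both cases,

$$\frac1{W_k(z)}\le1+\frac{4n\,d^{\pi_k}(z)}{\ell}.$$

Thus $d^*(z)\le e\beta+12eSH\,\bar d(z)$, which implies the claim. ∎

In particular, take the smallest admissible $K$ and $L$, and let $n=\lceil18SH\ell/\epsilon\rceil$. After $\tilde O(SAH^2/\epsilon)$ episodes, the uniform mixture of $\pi_1,\dots,\pi_K$ visits every state $z$ having $d^*(z)\ge\epsilon$ with probability at least $d^*(z)/(66SH)$.
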